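# Approximating All Possible Derivatives of a Noisy Sampled Signal from a Sliding Window: The Sharp Rate at Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal whose $n$-th derivative is bounded by $L$, with $n\ge2$, is sampled with period $T$ and noise bound $N$. This paper determines how well the last $K+1$ samples describe the set of derivative vectors consistent with the entire record. Suppose that $\varepsilon_K=K^{-2}+\big(N/(LK^nT^n)\big)^{2/(n+1)}$ is below a threshold. For every admissible record, each derivative vector consistent with the window is consistent with the whole past once $L$ is enlarged by a factor $1+C\varepsilon_K$. For some records, a factor $1+c\varepsilon_K$ is not enough. The threshold and both constants depend only on $n$. Consequences include a linear programming differentiator of fixed size, exponential forgetting for signals that satisfy the derivative bound with a margin, and a sharp local-to-global theorem for interpolation on arbitrary meshes.

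## I. Introduction

Differentiators for signals with bounded noise are usually judged by their worst-case error. Error bounds are available for sliding-mode and high-gain differentiators [1], [2]. Optimal exact differentiators have been constructed for the first order [3] and, in continuous time, for every order [4]. A worst-case error, however, describes only the least informative measurements. The measurements actually received may locate the derivative far more precisely.

Haimovich, Seeber, Aldana-López and Gómez-Gutiérrez [5, Problem 1] therefore asked for *all* derivative values that are consistent with the samples received so far. For first-order differentiation, they enclosed these values by linear programming and proved that a fixed window of samples gives the best worst-case accuracy. They also observed that longer windows tighten the enclosure for particular measurements. This leaves open how much information a window loses, and hence how closely their problem can be solved at a fixed cost per sample.

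Sets of consistent values are the basic objects of optimal recovery and set-membership estimation [6], [7]. Stability theory for set-membership filters bounds the gap caused by a wrong initial set [8], whereas the present question requires a loss that tends to zero. Without noise, the question belongs to Favard's interpolation problem, where local data determine the smallest derivative bound up to a constant factor [9], [10]. Fefferman obtained factors close to one for data consisting of full jets [11]. Fefferman and Klartag showed that the analogous finiteness principle fails for function values in the plane [12].

The present paper determines the loss of a sliding window up to constants, for every order and uniformly in $L$, $N$ and $T$. The loss is measured by the relative increase of $L$ that compensates for the discarded samples. It decays like $K^{-2}$ without noise and like $K^{-2n/(n+1)}$ with any fixed positive noise bound. In the setting of [5], the exponent is $4/3$.

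The main tool is a mesh-independent bound on the speed of the zeros of a maximally oscillating spline. It is a spline counterpart of Bronshtein's theorem on real-rooted polynomials [13]. It permits a localization in $L^1$ with second-order loss, resembling the IMS localization of quadratic forms [14].

**Notation:** $\mathcal W_L$ is the set of functions whose derivative of order $n-1$ is Lipschitz with constant $L$. The *jet* of $f$ at $t$ is $(f(t),\dots,f^{(n-1)}(t))$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences. The relation $x\asymp y$ means $cy\le x\le Cy$.

## II. Problem Statement and Formulation

### A. Possible values for the derivatives

Let $n\ge2$, $L,T>0$ and $N\ge0$. A record $m_0,m_1,\dots$ is *admissible* if
$$m_j=\mathfrak f(jT)+\eta_j,\qquad \mathfrak f\in\mathcal W_L,\qquad |\eta_j|\le N .$$
For any record, the possible derivative vectors at time $kT$ form the convex set
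$$\mathcal F_k(L,N)=\big\{(f^{(1)}(kT),\dots,f^{(n-1)}(kT)):\ f\in\mathcal W_L,\ |f(jT)-m_j|\le N\text{ for }0\le j\le k\big\}.$$
For $n=2$, this is the interval sought in [5]. Define $\mathcal F_k^K(L,N)$ in the same way, using only the indices $\max\{0,k-K\}\le j\le k$. Then $\mathcal F_k(L,N)\subseteq\mathcal F_k^K(L,N)$, so a window never excludes a possible value.

### B. Problem statement

**Problem 1.** Given a tolerance $\delta>0$, find how large $K$ must be so that
$$\mathcal F_k^K(L,N)\subseteq\mathcal F_k((1+\delta)L,N)$$
for every admissible record and every $k$.

## III. Main Results

### A. Accuracy of a sliding window

Define
$$\varepsilon_K=\frac1{K^2}+\Big(\frac{N}{L\,(KT)^n}\Big)^{\frac2{n+1}}. \tag{1}$$

**Theorem 1.** For each $n\ge2$ there are $\varepsilon_0,c,C>0$, depending only on $n$, such that the following holds whenever $\varepsilon_K\le\varepsilon_0$.

a) If $\mathcal F_j^K(L,N)\ne\emptyset$ for all $j\le k$, as is the case for every admissible record, then
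$$\mathcal F_k(L,N)\subseteq\mathcal F^K_k(L,N)\subseteq\mathcal F_k\big((1+C\varepsilon_K)L,\,N\big).$$

b) There are an admissible record and an index $k$ such that
$$\mathcal F^K_k(L,N)\not\subseteq\mathcal F_k\big((1+c\varepsilon_K)L,\,(1+c\varepsilon_K)N\big).$$

For small $\delta$, the shortest window that solves Problem 1 thus has duration
$$KT\asymp T\,\delta^{-1/2}+(N/L)^{1/n}\,\delta^{-\frac{n+1}{2n}}. \tag{2}$$
Item a) also applies to fault detection. A record that cannot be explained with the bounds $(1+C\varepsilon_K)L$ and $N$ must make some window infeasible.

When the signal stays strictly within its derivative bound, the two sets approach each other exponentially fast.

**Corollary 1.** Let the record be generated by $\mathfrak f\in\mathcal W_{(1-\delta)L}$, $0<\delta<1$, with noise bound $N$. Let $x_k$ be the true derivative vector and
$$K_\delta=\Big\lceil C\Big(\delta^{-1/2}+\big(N/(LT^n)\big)^{1/n}\delta^{-\frac{n+1}{2n}}\Big)\Big\rceil,$$
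with $C$ sufficiently large. If $r\in\mathbb N$ and $K\ge rK_\delta$, then for all $k$,
$$x_k+(1-2^{-r})\big(\mathcal F^K_k(L,N)-x_k\big)\subseteq\mathcal F_k(L,N)\subseteq\mathcal F_k^K(L,N).$$

Without noise, the sampling instants may be arbitrary.

**Theorem 2.** For each $n\ge2$ there are $K_0,c,C>0$, depending only on $n$, such that the following holds for $K\ge K_0$. Let values be prescribed at arbitrary points $t_0<\dots<t_k$, with $k\ge K$. If every $K+1$ consecutive values have an interpolant in $\mathcal W_L$, then all values have a common interpolant in $\mathcal W_{(1+C/K^2)L}$. The statement is false with $c$ in place of $C$, even for equally spaced points.

### B. Implementation by linear programming

Divide each sampling interval into $S=\lceil1/\varepsilon_K\rceil$ equal cells. Consider the signals whose $n$-th derivative is constant on each cell and bounded by $(1+C/S)L$.

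**Algorithm 1.** At time $kT$, take as variables the jet at the start of the window and the cell values of the $n$-th derivative. Impose the above derivative bound and the noise constraints of the window. Maximize and minimize the desired derivative.

These linear programs have at most $n+KS$ variables, regardless of $k$. To see that they lose no possible value, let $\pi$ be a polynomial of degree less than $n$ on a sampling interval, and let $\bar\pi$ be the step function of its cell averages. Markov's inequality gives $\int|\pi|\le(1+C/S)\int|\bar\pi|$ for large $S$. By convex separation, the first $n$ moments of any function bounded by $L$ are those of a step function bounded by $(1+C/S)L$. Every $f\in\mathcal W_L$ can therefore be replaced by a signal of the above kind with the same jets at all sampling instants.

The feasible derivative vectors thus form a polyhedron between $\mathcal F_k^K(L,N)$ and $\mathcal F_k^K((1+C/S)L,N)$. Theorem 1a) holds for this polyhedron with a larger constant.

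## IV. Proof of Theorem 1

By scaling, take $L=T=1$. The central claim is that two signals consistent with the same window can be joined across it.

**Proposition 1.** Let $\varepsilon_K$ be sufficiently small, depending only on $n$. Let $f,g\in\mathcal W_1$ both lie within $N$ of $m_j$ at $j=0,\dots,K$. Then some $h\in\mathcal W_{1+C\varepsilon_K}$ satisfies the same noise constraints, has the jet of $f$ at $0$, and has the jet of $g$ at $K$.

Section IV-A reduces this to splitting certain splines in two. Sections IV-B and IV-C construct the splitting, and Section IV-D deduces the upper bounds. Section IV-E proves the lower bound.

### A. Reduction to saturated splines

Fix an interval $[a,b]$ and a set $\tau\subset(a,b)$ of $p$ knots, which divide it into *pieces*. For $2\le r\le n$, let $S_r(\tau)$ consist of the $C^{r-2}$ functions that are polynomials of degree less than $r$ on each piece. Its B-spline basis $B_1,\dots,B_{r+p}$ is formed with $a$ and $b$ as $r$-fold knots. The following facts about $s=\sum\beta_jB_j$ are standard [15].

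- **(B1)** The $B_j$ are nonnegative, sum to one and are locally linearly independent. Each support spans $r+1$ consecutive knots. Also, $s(a)=\beta_1$ and $s(b)=\beta_{r+p}$.
- **(B2)** The spline has no more sign changes than its coefficients. Knot insertion does not increase the number of sign changes of the coefficients.
- **(B3)** At a given interior knot, the nonzero jumps of $B_j^{(r-1)}$ alternate in sign with $j$.
- **(B4)** $|\beta_j|\,|\operatorname{supp}B_j|\le C\int_{\operatorname{supp}B_j}|s|$, independently of the knots.

If $s\in S_r(\tau)$ vanishes on no interval, it has at most $r+p-1$ distinct zeros in $[a,b]$. Indeed, $z$ zeros force at least $z-r+1$ sign changes of the step function $s^{(r-1)}$, by Rolle's theorem. Call $s$ **saturated** if it vanishes on no interval and has $r+p-1$ distinct zeros in $(a,b)$.

For a saturated spline, every step of this Rolle count is an equality. Hence $s^{(r-1)}$ alternates strictly from piece to piece, and $s^{(r-2)}$ has a zero inside each piece. The zeros of $s$ are simple, and $s(a)s(b)\ne0$. For $r=2$, no zero is a knot. By (B2), the coefficients alternate strictly.

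Let $\Gamma$ be the finite set of sampling points in $(a,b)$. For $s\in S_n(\Gamma)$, let $\sigma_x(s)$ be $(-1)^{n-1}$ times the jump of $s^{(n-1)}$ at $x$. Put
$$J(s)=\int_a^b|s|+N\sum_{x\in\Gamma}|\sigma_x(s)|,\qquad [s,h]=\sum_{i=0}^{n-1}(-1)^is^{(i)}h^{(n-1-i)} .$$
Integration by parts gives
$$[s,h](b)-[s,h](a)=\int_a^b s\,h^{(n)}+\sum_{x\in\Gamma}\sigma_x(s)h(x). \tag{3}$$
Say that $s$ *splits with loss $\epsilon$* if $s=s_-+s_+$ in $S_n(\Gamma)$, where $s_-$ vanishes near $b$, $s_+$ vanishes near $a$, and
$$J(s_-)+J(s_+)\le J(s)+\epsilon\int_a^b|s| .$$

**Lemma 1.** Suppose that, for every $\tau\subseteq\Gamma$, every saturated spline in $S_n(\tau)$ splits with loss $\epsilon$. If $N=0$, it suffices to assume this for $\tau=\Gamma$. Let $f,g\in\mathcal W_1$ lie within $N$ of $m_x$ at all $x\in\Gamma$. Then some $h\in\mathcal W_{1+\epsilon}$ satisfies the same constraints and has the jet of $f$ at $a$ and the jet of $g$ at $b$.

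*Proof.* The first step is to show that every $s\in S_n(\Gamma)$ satisfies
$$[s,g](b)-[s,f](a)\le(1+\epsilon)\int|s|+\sum_x\big(\sigma_x(s)m_x+N|\sigma_x(s)|\big). \tag{4}$$
If $s$ splits with loss $\epsilon$, this follows by adding (3) for the pairs $(s_-,f)$ and $(s_+,g)$. A spline that vanishes on an interval splits there with no loss.

For general $s$, fix $\gamma>0$. Choose a finite grid $X\subset(a,b)$ whose Riemann sums approximate the $L^1$ norm on $S_n(\Gamma)$ within a factor $1+\gamma$. Identify each spline with the vector of its values on $X$, together with the $\sigma_x$ if $N>0$.

Every vector in a subspace of a coordinate space is a sum of vectors of that subspace that have minimal support and whose signs conform to its own [16]. Write $s=\sum s_\alpha$ accordingly. The terms $N|\sigma_x|$ then add exactly, and $\sum\int|s_\alpha|\le(1+\gamma)^2\int|s|$.

Let $\tau=\{x:\sigma_x(s_\alpha)\ne0\}$ if $N>0$, and $\tau=\Gamma$ otherwise. By minimality, the zeros of $s_\alpha$ in $X$ determine it up to a scalar within $S_n(\tau)$. There are therefore at least $n+|\tau|-1$ of them. Thus $s_\alpha$ is saturated or vanishes on an interval, so it satisfies (4). Summing and letting $\gamma\to0$ proves (4) for $s$.

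The right side of (4) is the support function of the compact convex set of functionals
$$s\mapsto\int su+\sum_x\sigma_x(s)y_x,\qquad |u|\le1+\epsilon,\quad|y_x-m_x|\le N .$$
The left side is consequently one of these functionals. Let $h$ have the jet of $f$ at $a$ and satisfy $h^{(n)}=u$. By (3),
$$[s,g-h](b)=\sum_x\sigma_x(s)\big(y_x-h(x)\big)\quad\text{for all }s .$$
The jet of $s$ at $b$ and its jumps can be chosen freely. Hence $h(x)=y_x$ on $\Gamma$, and $h$ has the jet of $g$ at $b$. ∎

### B. The speed of the zeros

Let $\mathcal Z_r(\tau)$ be the closure of the set of saturated splines in $S_r(\tau)$ with $s(b)>0$. Throughout this set, each coefficient has a fixed weak sign, and so does $s^{(r-1)}$ on each piece.

Let $d_1(t)\le d_2(t)\le\cdots$ be the distances from $t$ to the knots, with $a$ and $b$ each counted $n$ times. The polynomial that represents $s$ on the piece containing $t$ is its *local polynomial* at $t$.

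**Lemma 2.** Let $s\in\mathcal Z_r(\tau)$.

a) Let $r\ge3$ and $x\in\tau\cup\{a,b\}$, and define the polar derivative $P_xs(t)=(r-1)s(t)-(t-x)s'(t)$. Then $\pm P_xs\in\mathcal Z_{r-1}(\tau\setminus\{x\})$, with a sign independent of $s$.

b) If $t$ is not a knot, the local polynomial at $t$ is zero or has no nonreal zero in the disc $|z-t|<d_1(t)/n$.

*Proof.* By continuity and Hurwitz's theorem, it suffices to treat saturated splines that vanish at no knot.

a) The operator $P_x$ lowers the degree and annihilates $(t-x)_+^{r-1}$, so $P_xs\in S_{r-1}(\tau\setminus\{x\})$. If $P_xs$ vanished on a piece of $\tau$, then $s$ would be a multiple of $(t-x)^{r-1}$ there. This is impossible, because $s^{(r-2)}$ has a zero inside that piece.

Apply Rolle's theorem to $s(t)/(t-x)^{r-1}$ on each side of $x$. If $x$ is an endpoint, this gives $r+p-2$ zeros of $P_xs$. If $x\in\tau$, the zero bound for subintervals shows that $s$ has zeros on both sides of $x$, and $r+p-3$ zeros result. In both cases $P_xs$ is saturated.

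All these zeros precede the last zero $\xi$ of $s$. The sign of $P_xs(b)$ is thus that of $P_xs(\xi)=(x-\xi)s'(\xi)$. It is positive for $x=b$ and negative otherwise.

b) Let $(\alpha,\beta)$ be the piece containing $t$. Insert its interior endpoints up to multiplicity $r-1$. By (B2), the refined coefficients have exactly as many sign changes as $s$. The same must hold separately on $[a,\alpha]$, $[\alpha,\beta]$ and $[\beta,b]$. The coefficients belonging to $[\alpha,\beta]$ are the Bernstein coefficients of the local polynomial $\pi$. Therefore
$$(1+w)^{r-1}\,\pi\Big(\frac{\alpha+\beta w}{1+w}\Big)$$
has exactly as many coefficient sign changes as positive zeros.

Obreschkoff's theorem [17] states that a real polynomial of degree $d$ with at least $q$ zeros in $|\arg w|<\pi/(d+2-q)$ has at least $q$ coefficient sign changes. A nonreal pair in $|\arg w|<\pi/n$ would thus force two additional sign changes, so there is none. Finally, $w=(z-\alpha)/(\beta-z)$ maps the stated disc into this sector. ∎

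For a fixed center $t$, write $\|v\|_\varrho$ for the maximum modulus of the local polynomial on the complex disc $|z-t|\le\varrho$. The next lemma uses a complex-analytic argument of the kind known from proofs of Bronshtein's theorem [18].

**Lemma 3.** Let $s,v$ be real polynomials of degree less than $n$. Suppose that, for every $\mu\in[-1,1]$, the polynomial $s+\mu v$ is zero or has no nonreal zero in $|z-t|<d/n$. If $\|v\|_d\le\Lambda\|s\|_d$ with $\Lambda\ge1$, then
$$\varrho\|v\|_\varrho\le C\Lambda d\,\|s\|_\varrho\qquad(0<\varrho\le d).$$

*Proof.* Take $t=0$ and $d=1$. The claim is immediate if $s,v$ are linearly dependent. Otherwise, put $\gamma=1/(2n)$. On the disc $|z-\mathrm i\gamma|<\gamma$, the function $v/s$ is holomorphic and omits all real values of modulus at least one.

By equivalence of norms on polynomials, some $z_0$ with $|z_0-\mathrm i\gamma|\le\gamma/2$ satisfies $|s(z_0)|\ge c\|s\|_1$. For a suitable $C\ge1$, the function $H=v/(C\Lambda s)$ omits the same values and has $|H(z_0)|\le1/2$. Thus
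$$u=\sqrt{(1+H)/(1-H)}$$
is holomorphic with positive real part, and $\operatorname{Re}u(z_0)\ge c$. Harnack's inequality gives $\operatorname{Re}u(\mathrm iy)\ge cy$ for $0<y\le\gamma$.

Now $H=1-2/(1+u^2)$ and $|1+u^2|=|u-\mathrm i||u+\mathrm i|\ge\operatorname{Re}u$. Hence $y|v(\mathrm iy)|\le C\Lambda|s(\mathrm iy)|$. Take the maximum over $\gamma\varrho/2\le y\le\gamma\varrho$ and use equivalence of norms again. ∎

**Lemma 4.** Suppose that $s+\mu v\in\mathcal Z_r(\tau)$ for all $\mu\in[-1,1]$, and that $t$ is not a knot. Then
$$\varrho\|v\|_\varrho\le C\,d_{r-1}(t)\,\|s\|_\varrho\qquad(0<\varrho\le d_1(t)). \tag{5}$$
In particular, if $s(t)=0$, then
$$|v(t)|\le C\,d_{r-1}(t)\,|s'(t)|. \tag{6}$$

*Proof.* Let $x$ be a nearest knot and $d=|t-x|$. The fixed signs in $\mathcal Z_r(\tau)$ give $|v^{(r-1)}|\le|s^{(r-1)}|$.

For $r=2$ they also give $|v(x)|\le|s(x)|$, since values at knots are coefficients. Thus $\|v\|_\varrho\le|s(t)|+3d|s'(t)|$, which proves (5).

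For $r\ge3$, proceed by induction. Lemma 2a) allows (5) to be applied to $P_xs$ and $P_xv$ with radius $d$. Removing $x$ shifts the list of distances by at most one place, so
$$d\,\|P_xv\|_d\le Cd_{r-1}(t)\|P_xs\|_d\le Cd_{r-1}(t)\|s\|_d .$$
On polynomials of degree less than $r$, the kernel of $P_x$ is spanned by $(\,\cdot-x)^{r-1}$. Equivalence of norms therefore gives
$$\|v\|_d\le C\big(\|P_xv\|_d+d^{r-1}|v^{(r-1)}(t)|\big)\le C\,\frac{d_{r-1}(t)}{d}\,\|s\|_d .$$
Lemmas 2b) and 3 now yield (5). Letting $\varrho\to0$ yields (6). ∎

### C. Splitting a saturated spline

From now on the order is $n$. Define
$$\Delta(t,t')=\Big|\int_t^{t'}\frac{dx}{d_n(x)}\Big| .$$
Any $n$ consecutive knots of $\tau$ span a $\Delta$-length of at least one. Also, $d_n\le|\operatorname{supp}B_j|$ on $\operatorname{supp}B_j$.

Call $v$ a *part* of $s$ if each coefficient of $v$ is the corresponding coefficient of $s$ multiplied by a number in $[0,1]$.

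**Lemma 5.** Let $s\in S_n(\tau)$ be saturated and let $\xi$ be one of its zeros. Then $s$ has a part $v$ such that $v=(1+D)s$ on $[a,\xi)$ and $v=-Ds$ on $(\xi,b]$, where
$$0\le D(t)\le\frac1{e^{c\Delta(t,\xi)}-1}. \tag{7}$$

*Proof.* Assume $s(b)>0$, and let $M=n+p-1$ be the number of zeros. By a dimension count, some $v\in S_n(\tau)$ that is not a multiple of $s$ vanishes at the $M-1$ zeros other than $\xi$. Let $\rho_j$ be the ratio of the $j$-th coefficients of $v$ and $s$.

A spline with no zero coefficient has at most as many distinct zeros as coefficient sign changes. Indeed, adding a small constant of suitable sign turns at least half of its touching zeros into pairs of sign changes, and (B2) applies.

For $\lambda\notin\{\rho_j\}$, the coefficients of $v-\lambda s$ thus have at least $M-1$ sign changes. Since those of $s$ alternate, $\rho_j-\lambda$ changes sign at most once. Hence $\rho_j$ is monotone in $j$. After replacing $v$ by a linear combination of $v$ and $s$, the ratios run from $1$ down to $0$. So $v$ is a part of $s$.

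The ratio $R=v/s$ extends continuously to $[a,b]\setminus\{\xi\}$, with $R(a)=1$ and $R(b)=0$. For all but finitely many $\lambda\in(0,1)$, the spline $v-\lambda s$ has exactly $M-1$ coefficient sign changes, and therefore no further zero. Thus $R$ takes only finitely many values in $(0,1)$. By continuity, $R$ has a pole at $\xi$, with $R\ge1$ to its left and $R\le0$ to its right.

For $\kappa<1$, the coefficients of $s-\kappa v$ have the signs of those of $s$. For all but finitely many such $\kappa$, the equation $R(t)=1/\kappa$ supplies an $M$-th distinct zero, and there can be no more. It follows that $R$ is monotone on each side of $\xi$, and that
$$s-\kappa v\in\mathcal Z_n(\tau)\qquad\text{for all }\kappa\le1. \tag{8}$$

Put $\kappa(t)=1/R(t)$ on the interval around $\xi$ where $R\notin[0,1]$, with $\kappa(\xi)=0$. Fix a point $t$ of this interval that is neither a knot nor a zero of $s$. The spline $w=s-\kappa(t)v$ satisfies $w(t)=0$ and $w'(t)=\kappa'(t)v(t)$. By (8), $w+\mu(1-\kappa(t))v\in\mathcal Z_n(\tau)$ for $|\mu|\le1$. Inequality (6) gives
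$$1-\kappa(t)\le C\,d_n(t)\,|\kappa'(t)| .$$
Since $\kappa$ is monotone, integration yields $|\log(1-\kappa(t))|\ge c\Delta(t,\xi)$. On this interval $D=1/(e^{|\log(1-\kappa)|}-1)$, and outside it $D=0$. ∎

**Lemma 6.** A saturated spline with $p$ knots splits with loss $C/p^2$, provided that $p$ exceeds a constant depending only on $n$.

*Proof.* Write $s=\sum\beta_jB_j$ and $\hat s=\sum|\beta_j|B_j$. By (B4),
$$\int\hat s\le\sum_j|\beta_j|\,|\operatorname{supp}B_j|\le C\int|s|. \tag{9}$$

*Step 1: averaging the parts.* There is a zero of $s$ between the first and the last of any $n$ consecutive knots of $\tau$, because the two remaining closed intervals contain at most $n+p-2$ zeros in total.

Fix a large integer $A\ge2$, depending only on $n$. Choose zeros $\xi_1<\dots<\xi_q$, with $q\ge\max\{2,cp\}$, separated from each other and from both endpoints by at least $An$ knots. Then $\Delta(\xi_l,\xi_{l+1})\ge A$. Let $v_l,D_l$ be given by Lemma 5, and define
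$$\omega_l=\omega\min\{l,q+1-l\},\qquad v=\sum_l\omega_lv_l,\qquad\theta_l=\sum_{i>l}\omega_i .$$
Here $\omega\le4/q^2$ is chosen so that $\sum\omega_l=1$. Then $v$ is a part of $s$. Direct summation gives
$$\omega_l^2\le4\omega\theta_l,\qquad\omega_l\le4\theta_l\qquad(l<q). \tag{10}$$
With $R=v/s$ and $y_+=\max\{y,0\}$,
$$|v|+|s-v|-|s|=2|s|\big((-R)_++(R-1)_+\big). \tag{11}$$

*Step 2: the loss in (11).* Let $I_l=(\xi_l,\xi_{l+1})$, with $\xi_{q+1}=b$. Since $\omega_i\le(1+|l-i|)\omega_l$, inequality (7) shows that on $I_l$,
$$\sum_{i<l}\omega_iD_i\le\omega_l\sum_{j\ge1}\frac{1+j}{e^{cAj}-1}\le\frac{\omega_l}8$$
when $A$ is large. For $l<q$, it follows that $R\ge\theta_l/2-\omega_lD_l$ on $I_l$.

By (7), $R$ can thus be negative in $I_l$ only where $\Delta(t,\xi_l)\le C\omega_l/\theta_l$. At such points,
$$|s|(-R)_+\le\omega_lD_l|s|=\omega_l|v_l|\le\omega_l\hat s .$$
Integrating with respect to $\Delta$-length and using (10),
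$$\int_{I_l}|s|(-R)_+\le C\frac{\omega_l^2}{\theta_l}\sup_{I_l}(d_n\hat s)\le C\omega\sum_{j:\ \operatorname{supp}B_j\cap I_l\ne\emptyset}|\beta_j|\,|\operatorname{supp}B_j| .$$
Each support meets at most two of these intervals. By (9), their total contribution is at most $C\omega\int|s|$.

On $I_q$ one has $|v|\le\omega(\hat s+|s|/8)$, so
$$\int_{I_q}|v|\le C\omega\int|s|. \tag{12}$$
On $(a,\xi_1)$ one has $R\ge1$. This bounds the first term in (11). Reversing the interval and replacing $v_l$ by $s-v_l$ gives the same bound for the second term.

*Step 3: the endpoints.* Obtain $s_-$ from $v$ by setting its last $n$ coefficients to zero and its first $n$ coefficients to those of $s$. Put $s_+=s-s_-$. Then $s_-$ vanishes on the last piece and $s_+$ on the first. By (B4), (12) and the mirror image of (12), $\int|s_--v|\le C\omega\int|s|$. Hence
$$\int|s_-|+\int|s_+|\le(1+C/p^2)\int|s| .$$
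Both $s_-$ and $s_+$ are parts of $s$, whose coefficients alternate. By (B3), $|\sigma_x(s_-)|+|\sigma_x(s_+)|=|\sigma_x(s)|$ at every knot, so the jumps cause no loss. ∎

A spline with few knots has long polynomial pieces and can be cut inside one of them.

**Lemma 7.** Let $[a,b]=[0,K]$ and $\Gamma=\{1,\dots,K-1\}$. If $P$ is an integer with $1\le P\le cK$, every spline with at most $P$ knots splits with loss $CNP^{n-1}/K^n$.

*Proof.* Take $2P$ consecutive intervals of length $\ell=\lfloor K/(2P)\rfloor$ with integer endpoints. At least $P$ have no interior knot, and one of these carries at most $1/P$ of $\int|s|$. On that interval $s$ is a polynomial whose maximum modulus $\mu$ satisfies
$$\mu\le\frac{C}{P\ell}\int|s| .$$
If $\mu=0$, cut there with no loss. Otherwise, Markov's inequality gives a subinterval of length $c\ell$ on which $|s|\ge\mu/2$.

Expand this polynomial in uniform B-splines with integer knots at spacing $\lfloor c'\ell\rfloor\ge1$. The coefficients differ from nearby values of $s$ by at most $Cc'\mu$. For a small constant $c'$, there are thus $2n$ consecutive B-splines, supported in the subinterval, whose coefficients have the same sign.

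Cut the expansion in the middle of this run. Let $s_-$ equal $s$ before the transition, the left partial sum across it, and zero after it. Then $|s_-|+|s-s_-|=|s|$ everywhere. At most $n$ new jumps arise in each summand, each of size at most $C\mu\ell^{1-n}$. The increase in $J$ is at most $CNP^{-1}\ell^{-n}\int|s|$. ∎

### D. The upper bounds

*Proof of Proposition 1.* Take $P=\lfloor c\,\varepsilon_K^{-1/2}\rfloor\le cK$. By Lemma 6, saturated splines with more than $P$ knots split with loss $C\varepsilon_K$. By Lemma 7, so do all the others, because $N/K^n\le\varepsilon_K^{(n+1)/2}$. Lemma 1 gives $h$. The noise constraints at $0$ and $K$ hold because $h(0)=f(0)$ and $h(K)=g(K)$. ∎

*Proof of Theorem 1a).* Put $K'=\lfloor K/2\rfloor$ and $k_i=k-iK'$. Choose $f_i\in\mathcal W_1$ consistent with the samples in $[\max\{0,k_{i+2}\},k_i]$, up to the first $i$ for which $k_{i+2}\le0$. Choose $f_0$ to realize a given vector of $\mathcal F_k^K(1,N)$.

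On each overlap $[k_{i+2},k_{i+1}]$, join $f_{i+1}$ to $f_i$ by Proposition 1. Use $f_0$ after the most recent overlap and the last $f_i$ before the earliest one. The jets agree at all junctions, and $\varepsilon_{K'}\le C\varepsilon_K$. The resulting function lies in $\mathcal W_{1+C\varepsilon_K}$, is consistent with every sample, and realizes the given vector. ∎

*Proof of Corollary 1.* For $k\le K$ the two sets coincide, and convexity suffices. Otherwise, let $g$ realize a vector $y\in\mathcal F_k^K(1,N)$. Number $r$ consecutive blocks of length $K_\delta$ backwards from $k$.

Proposition 1 gives a function $h_i$, consistent with the whole record, that equals $\mathfrak f$ before block $i$ and $g$ after it. On block $i$ it satisfies $|h_i^{(n)}|\le1+\delta$. Put
$$h=2^{-r}\mathfrak f+\sum_{i=1}^r2^{i-1-r}h_i .$$
On block $i$, the terms equal to $\mathfrak f$ have total weight $2^{i-1-r}$, which is also the weight of $h_i$. Their margin cancels its excess. Thus $h\in\mathcal W_1$. It is consistent with the record, and its derivative vector is $x_k+(1-2^{-r})(y-x_k)$. ∎

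### E. The lower bound

The record will consist of an oscillation whose phase is tightly constrained by old samples but less so by recent ones.

*Step 1: a balance law.* Let $E$ be the Euler spline of degree $n$, normalized so that it is even, $E(t+1)=-E(t)$, $E(0)>0$ and $|E^{(n)}|=1$ almost everywhere. For $i\le n$, the derivative $E^{(i)}$ has the sign of the $i$-th derivative of $\cos\pi t$.

Let $s$ be the Euler spline of degree $n-1$ with integer knots that has the sign of $E^{(n)}$ and satisfies $\int_0^1|s|=1$. Then $s^{(i)}$ has the sign of the $(n+i)$-th derivative of $\cos\pi t$. For integers $j$, define
$$\Phi_j(h)=\sum_{i=0}^{n-2}(-1)^is^{(i)}(j)\,h^{(n-1-i)}(j).$$
This is a linear function of the derivative vector of $h$ at $j$. Only terms with $n+i$ even are present, and they involve odd derivatives of $h$. Hence $\Phi_j(E)=0$. Integration by parts gives
$$\Phi_{j+1}(h)-\Phi_j(h)=\int_j^{j+1}s\,h^{(n)}-\frac12\Big(\frac{h(j)}{E(j)}+\frac{h(j+1)}{E(j+1)}\Big), \tag{13}$$
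where the factor $1/2$ is identified by taking $h=E$.

For $h=E(\cdot+\phi)$ with small $\phi>0$, every term of $\Phi_j(h)$ is nonnegative. The term $i=n-2$ gives
$$\Phi_j\big(E(\cdot+\phi)\big)\ge c\phi. \tag{14}$$

*Step 2: the record.* Put
$$\ell=\max\{1,\lfloor(NK)^{1/(n+1)}\rfloor\},\qquad Q=\lceil K/\ell\rceil ,$$
so that $Q^{-2}\asymp\varepsilon_K$. Rescale time by $\ell$ and amplitude by $\ell^n$. The derivative bound remains $1$, the samples lie on $\mathbb Z/\ell$, and the noise bound becomes $N'=N/\ell^n\le C$. If $\ell>1$, then also $N'\ge\ell/K\ge1/Q$.

Shift time so that the record occupies $[-AQ,Q]$, for a large integer $A$. The final window then lies in $[0,Q]$. For a small $\gamma>0$, put
$$\phi=\gamma/Q,\qquad\alpha=1-E(\phi)/E(0)\le C\phi^2 .$$
Fix a smooth $\chi\ge0$ with $\chi(t)=0$ for $t\ge0$ and $\chi(t)=-t$ for $t\le-1$. The function $\psi(t)=e^{-\chi(\lambda t)}$, $0<\lambda\le1$, satisfies $|\psi^{(i)}|\le C\lambda\psi$ for $1\le i\le n$. For $\lambda$ small in terms of $n$, the signal
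$$f=(1-\alpha\psi)E$$
therefore satisfies $|f^{(n)}|\le1-\alpha\psi+C\lambda\alpha\psi\le1$. Take the measurement $f(j)+(-1)^jN'$ at each integer $j$, and the exact value of $f$ at all other sampling points. This record is admissible.

On $[0,Q]$, the function $g=E(\cdot+\phi)$ equals $f$ at the integers and differs from it by at most $C\gamma/Q$ elsewhere. Noninteger samples exist only if $\ell>1$, and then $C\gamma/Q\le N'$ for small $\gamma$. Thus $g$ is consistent with the final window. By (14),
$$\Phi_Q(g)\ge c\gamma/Q. \tag{15}$$

*Step 3: signals consistent with the entire record.* Let $h$ be such a signal for the bounds $1+\epsilon$ and $(1+\epsilon)N'$, where $\epsilon=\zeta\varepsilon_K$ and $0<\zeta\le1$. The interval $[-AQ,0]$ contains at least $AK$ sampling steps, and $\varepsilon_{AK}\le A^{-4/3}\varepsilon_K$.

Apply Proposition 1 with the enlarged bounds to join $f$ to $h$ on this interval, and continue with $h$ on $[0,Q]$. The resulting function $\tilde h$ satisfies
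$$|\tilde h^{(n)}|\le1+\epsilon+CA^{-4/3}\varepsilon_K,\qquad \frac{\tilde h(j)}{E(j)}\ge1-\alpha\psi(j)-C\epsilon .$$
Moreover, $|\Phi_{-AQ}(\tilde h)|=|\Phi_{-AQ}(f)|\le C\alpha$ and $\sum_{j\le Q}\psi(j)\le CQ$. Summing (13) over the record gives
$$\Phi_Q(h)\le\frac CQ\big(\gamma^2+A^{-1/3}+A\zeta\big).$$
Choose $\gamma$ small, then $A$ large, and then $\zeta$ small, each depending only on $n$. The right side is then below the lower bound in (15). No such $h$ has the derivative vector of $g$ at time $Q$. This proves Theorem 1b). ∎

## V. Comparisons

### A. Best worst-case accuracy

For $n=2$ and fast sampling, a window of duration about $2\sqrt{N/L}$ gives the best worst-case accuracy [5]. By (2), recovering all possible values for every record, with small tolerance $\delta$, requires a duration of order
$$\sqrt{N/L}\;\delta^{-3/4}+T\delta^{-1/2}.$$
In particular, no finite window gives the exact set for all records, even when the window problem itself is solved exactly.

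### B. Joining signals by a smooth cut-off

The elementary way to join two signals is $h=\theta f+(1-\theta)g$, with $\theta$ varying slowly. The term $n\theta'(f-g)^{(n-1)}$ in $h^{(n)}$ leads to a loss of order $1/K$ for fixed $L,N,T$. Proposition 1 improves this for every $n\ge2$.

The exponent in (1) balances the loss $P^{-2}$ for splines with many knots against the loss $NP^{n-1}/K^n$ for splines with few knots. The records of Section IV-E oscillate at exactly this balance.

## VI. Conclusion

For every order, a sliding window recovers all possible derivative vectors up to a relative change of the derivative bound whose sharp order is (1), once that quantity is small. The guarantee holds for every admissible record, does not deteriorate with time, and is attained by linear programs of fixed size.

The constants were not computed. For $n\ge4$, sharpness is proved for the derivative vector rather than for each component separately. For $n=2,3$, the functional $\Phi_j$ involves only the first derivative, so sharpness holds for that derivative alone. The lower bound concerns sliding windows, and the least memory needed by an algorithm that compresses old samples is not determined here.

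## Appendix: Proof of Theorem 2

Take $L=1$. Lemmas 1–6 do not use the spacing of the points. For $N=0$, Lemma 1 requires only $\tau=\Gamma$. By Lemma 6, two functions in $\mathcal W_1$ that agree at $K'+1$ consecutive points can therefore be joined across them with loss $C/K'^2$, for large $K'$. The overlap construction in the proof of Theorem 1a) gives the first assertion.

For sharpness, prescribe the values $(1+\gamma)E(j)$ at the integers, with $\gamma=c/K^2$. The function $g(t)=(1-\gamma)^{-n}E((1-\gamma)t)$ lies in $\mathcal W_1$. For small $c$ and $0\le j\le K$,
$$\frac{g(j)}{E(j)}=(1-\gamma)^{-n}\frac{E(\gamma j)}{E(0)}\ge(1+2\gamma)(1-C\gamma^2K^2)>1+\gamma .$$
By Karlin's theorem [19], the values at $0,\dots,K$ have an interpolant $h$ whose $n$-th derivative has constant modulus and at most $K-n$ sign changes.

Suppose that this modulus exceeds $1$. Then $(g-h)^{(n)}$ and $h^{(n)}$ have opposite signs almost everywhere. However, both $h$ and $g-h$ alternate like $E$ at $0,\dots,K$. By Rolle's theorem, both $n$-th derivatives have exactly $K-n$ sign changes and end with the sign of $E(K)$. This is a contradiction, so $h\in\mathcal W_1$. By translation and a change of sign, every $K+1$ consecutive values have such an interpolant.

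Now let $h\in\mathcal W_{1+\gamma/2}$ interpolate the values at $0,\dots,k$. By (13), $\Phi_j(h)$ decreases by at least $\gamma/2$ per step. Yet bounded samples and a bounded $n$-th derivative give $|\Phi_j(h)|\le C$, by local polynomial interpolation. This is impossible for large $k$. ∎
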